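# Sharp thresholds for the convergence and superlinear rate of an inexact regularized proximal Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Pan, Wu and Yang minimize $\psi(Ax-b)+g(x)$, with $\psi$ smooth and $g$ convex, by a proximal Newton method regularized with the $\varrho$th power of the KKT residual. They derive superlinear convergence from an error bound of order $q>\max\{\varrho,1/(1+\varrho)\}$ on the set of second-order stationary points. For the same method, we show that $\nabla^2\psi$ need only be positive semidefinite at one cluster point. On KL objectives, an error bound of order $q>\max\{\varrho,1-\varrho\}$ on the ordinary stationary set then gives the order $q+\varrho$. If $\nabla^2\psi$ is positive definite there, $q>1-\varrho$ suffices, so every $q>0$ can be reached, whereas earlier analyses stop at $q>1/2$. When $\nabla^2\psi$ has a negative eigenvalue at the cluster points, the iterates converge under the KL exponent $1/(1+q)$ whenever $q>\varrho/2$. Examples show that all three thresholds are exact.

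## 1 Introduction

For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, consider the composite problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),\qquad f(x):=\psi(Ax-b).\tag{1}$$
The functions $\psi$ and $g$ are proper and lower semicontinuous, and the following is assumed throughout.

**Assumption 1.** (i) $\psi$ is $C^2$ on an open set containing $A(\operatorname{dom}g)-b$. (ii) $g$ is convex and its restriction to $\operatorname{dom}g$ is continuous. (iii) $F$ is bounded below.

Write $H(x):=\nabla^2\psi(Ax-b)$. Let $r$ be the KKT residual of (1), let $\mathcal S^*$ be the set of stationary points, and let $\mathcal X^*:=\{x\in\mathcal S^*\mid H(x)\succeq0\}$. We study the inexact regularized proximal Newton method (IRPNM) of Liu, Pan, Wu and Yang [9]. Each of its iterations approximately solves one strongly convex subproblem with the matrix
$$G_k=\nabla^2f(x^k)+\Lambda_kA^\top A+\mu_kI,\qquad \Lambda_k:=a_1[-\lambda_{\min}(H(x^k))]_+,\quad\mu_k:=a_2r(x^k)^\varrho.\tag{2}$$

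### 1.1 Related works

For convex $f$, Yue, Zhou and So [17] obtained superlinear convergence with this regularization under a Lipschitzian error bound. Mordukhovich et al. [12] allowed Hölderian error bounds of order $q>1/2$.

Liu et al. [9] treated nonconvex $f$ by adapting the eigenvalue correction of Ueda and Yamashita [16]. Their main result [9, Theorem 4.3] assumes that, near the cluster points,
$$\operatorname{dist}(x,\mathcal X^*)\le\kappa\,r(x)^q\qquad(x\in\operatorname{dom}g)\tag{3}$$
with $q\in(\max\{\varrho,1/(1+\varrho)\},1]$, which forces $q>0.618$. It gives convergence of the iterates with Q-order $q(1+\varrho)$. Vom Dahl and Kanzow [6] obtained similar results under (3) without a line search.

Lee and Wright [7] analyzed the local unit-step iteration. They assume that $G_k-\mu_kI$ is positive semidefinite and within $O(r(x^k)^\varrho)$ of $\nabla^2f(x^k)$. For Lipschitz Hessians their residual order is $\min\{q+\varrho,2q,4q-2\varrho\}$, and they obtain Q-superlinear decay of the distance to $\mathcal S^*$ for $q>(\sqrt{33}-1)/8$ and suitable $\varrho$. They also cover less regular Hessians, and they globalize the iteration for convex $f$.

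Methods with higher-order regularization, whose subproblems may be nonconvex, were analyzed in [8] under a bound of the type (3) and in [14] under a KL exponent below $2/3$. In the parametrization used below, all these superlinear results require $q>1/2$.

Three questions about IRPNM remain.

1. Condition (3) makes every nearby stationary point second-order stationary. Is semidefiniteness at a single point enough?
2. Can the rate be superlinear when $q\le1/2$?
3. Do the iterates converge for $\varrho>0$ without a second-order condition?

The last question is addressed in [9, Theorem 4.4] through an error bound of order $q>1$, but such a bound holds only in trivial situations, as noted in [7].

### 1.2 Our contributions

We answer these questions without modifying the algorithm. Our main result, Theorem 4.3, assumes $H(\bar x)\succeq0$ at one cluster point $\bar x$. It shows that the residuals have Q-order $q+\varrho$, that the iterates have the same R-order, and that the Q-estimate of [9] for the iterates remains valid.

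The exponent $q+\varrho$ already occurs in [7]. What is new is the range of problems for which it holds. The decay of negative curvature along the iterates, which is built into (3) and assumed in [7], is derived here from ordinary subregularity on a KL objective. For $\varrho<1/2$, a KL exponent alone suffices. If $H(\bar x)\succ0$, the restriction $q>1/2$ disappears.

Theorems 4.1 and 4.2 give convergence of the whole sequence without an error bound. In particular, for $\varrho<1/2$ the iterates converge on every KL objective with polyhedral $g$ or injective $A$.

The table lists the thresholds. In the first two rows $q$ is the order of subregularity, and in the last row the KL exponent is $1/(1+q)$.

| $H$ at the cluster points | Conclusion | Exact range | Sharpness |
|---|---|---|---|
| positive definite | order $q+\varrho$ | $q>1-\varrho$ | Example 5.1 |
| positive semidefinite | order $q+\varrho$ | $q>\max\{\varrho,1-\varrho\}$ | Examples 5.1, 5.2 |
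| has a negative eigenvalue | convergence | $q>\varrho/2$ | Example 5.4 |

### 1.3 Notation

We write $\mathbb B(x,\varepsilon)$ for a closed ball, $\mathcal P_g$ for the proximal mapping of $g$, and $\|d\|_B^2:=\langle d,Bd\rangle$. The relation $\alpha\lesssim\alpha'$ means $\alpha\le C\alpha'$ for all large $k$, or for all points near a reference point, with $C$ independent of $k$ and of those points. We write $\asymp$ when both inequalities hold. The constants $C,c>0$ may change from line to line. Results of [9] are numbered as in its arXiv version.

## 2 Preliminaries

### 2.1 Stationary points and the KKT residual

A point $x$ is stationary if $0\in\partial F(x)=\nabla f(x)+\partial g(x)$. Set
$$R(x):=x-\mathcal P_g(x-\nabla f(x)),\qquad r(x):=\|R(x)\|.$$
Then $\mathcal S^*$ is the zero set of $r$, and $r(x)\le\operatorname{dist}(0,\partial F(x))$. For $x$ and $x^*\in\mathcal S^*$ near a given stationary point,
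$$r(x)\lesssim\|x-x^*\|,\qquad\langle\nabla f(x)-\nabla f(x^*),x-x^*\rangle\lesssim r(x)\|x-x^*\|.\tag{4}$$
The first bound holds because $R$ is locally Lipschitz. The second follows from the monotonicity of $\partial g$, applied to $R(x)-\nabla f(x)\in\partial g(x-R(x))$ and $-\nabla f(x^*)\in\partial g(x^*)$.

### 2.2 KL property and metric $q$-subregularity

Let $\bar x\in\mathcal S^*$ and $q\in(0,1]$.

**Definition 2.1.** $F$ has the *KL property* at $\bar x$ if there is a continuous concave $\varphi:[0,\varpi)\to\mathbb R_+$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\varpi)$, such that
$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1$$
for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<\varpi$. It has *exponent* $1/(1+q)$ if one can take $\varphi(s)=Cs^{q/(1+q)}$.

**Definition 2.2.** $\partial F$ is *$q$-subregular* at $\bar x$ if $\operatorname{dist}(x,\mathcal S^*)\lesssim\operatorname{dist}(0,\partial F(x))^q$ near $\bar x$.

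We use three facts from [9, Lemma 2.1, Proposition 2.2(ii), Remark 2.1(b)]. First, $q$-subregularity is equivalent to $\operatorname{dist}(x,\mathcal S^*)\lesssim r(x)^q$ near $\bar x$. Second, at a local minimizer it follows from the KL exponent $1/(1+q)$. Third, the KL property, with any $\varphi$, implies
$$F(x)\le F(\bar x)\quad\text{for all }x\in\mathcal S^*\text{ near }\bar x.\tag{5}$$

The next proposition, proved in the appendix, relates these notions to (3).

**Proposition 2.1.** *Let $\nabla^2\psi$ be Lipschitz near $A\bar x-b$ relative to $A(\operatorname{dom}g)-b$, and let (3) hold near $\bar x$ with $q\in(1/2,1]$. Then $H(\bar x)\succeq0$, $\partial F$ is $q$-subregular at $\bar x$, and (5) holds.*

The converse fails. Take $f(x)=\psi(x)=-x^4$, and let $g(x)=x^4+\max\{x,0\}^2$ with domain $[-1,1]$. All three conclusions hold at $0$ with $q=1$. However, $\mathcal S^*=[-1,0]$ and $\mathcal X^*=\{0\}$, so (3) fails for every $q$.

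## 3 Inexact regularized proximal Newton method

With $G_k$ from (2), define $r_k:=r(x^k)$ and
$$\Theta_k(y):=f(x^k)+\langle\nabla f(x^k),y-x^k\rangle+\tfrac12\|y-x^k\|_{G_k}^2+g(y),$$
$$R_k(y):=y-\mathcal P_g\big(y-\nabla f(x^k)-G_k(y-x^k)\big).$$

**Algorithm 1** (IRPNM [9]). Choose $x^0\in\operatorname{dom}g$, $a_1\ge1$, $a_2>0$, $\varrho,\eta,\beta\in(0,1)$, $\tau\ge\varrho$ and $\sigma\in(0,1/2)$. While $r_k>0$:

1. Find $y^k$ with $\|R_k(y^k)\|\le\eta\min\{r_k,r_k^{1+\tau}\}$ and $\Theta_k(y^k)\le\Theta_k(x^k)$. Put $d^k:=y^k-x^k$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(x^k+\alpha d^k)\le F(x^k)-\sigma\alpha\mu_k\|d^k\|^2$.
3. Put $x^{k+1}:=y^k$ if $F(y^k)<F(x^k+\alpha_kd^k)$, and $x^{k+1}:=x^k+\alpha_kd^k$ otherwise.

Note that $G_k\succeq\mu_kI$. We consider an infinite run and denote its set of cluster points by $\omega$. The following is in force in Sections 3 and 4.

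**Assumption 2.** The set $\{F\le F(x^0)\}$ is bounded. For each $x\in\omega$, $\nabla^2\psi$ is Lipschitz near $Ax-b$ relative to $A(\operatorname{dom}g)-b$.

**Proposition 3.1** ([9, Proposition 3.1]). *The iterates are bounded, $r_k\to0$ and $d^k\to0$. The set $\omega$ is a nonempty compact subset of $\mathcal S^*$, on which $F$ equals $\bar F:=\lim F(x^k)$.*

Let $x^{k,*}$ be a stationary point nearest to $x^k$, and put
$$s_k:=\|d^k\|,\qquad t_k:=\|Ad^k\|,\qquad e_k:=\|x^k-x^{k,*}\|,\qquad\hat e_k:=\|A(x^k-x^{k,*})\|.$$
Let $B_k:=\Lambda_kA^\top A+\mu_kI$, so that $\|d^k\|_{B_k}^2=\mu_ks_k^2+\Lambda_kt_k^2$.

Since $\omega$ is compact, constants in properties that hold at each of its points can be chosen uniformly near $\omega$. In particular, $\{G_k\}$ is bounded, and $\|H(z)-H(x^k)\|\lesssim\|A(z-x^k)\|$ for all $z\in\operatorname{dom}g$ within a fixed small distance of $x^k$. For such $z$, integration gives
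$$\nabla f(z)-\nabla f(x^k)-\nabla^2f(x^k)(z-x^k)=A^\top\xi\quad\text{with }\|\xi\|\lesssim\|A(z-x^k)\|^2,\tag{6}$$
$$\big|F(z)+\tfrac12\|z-x^k\|_{B_k}^2-\Theta_k(z)\big|\lesssim\|A(z-x^k)\|^3.\tag{7}$$

The next estimates follow the lines of [9, 12, 17]. The difference is that $t_k$ is kept separate from $s_k$.

**Lemma 3.1.** *Let $\tilde y^k:=y^k-R_k(y^k)$ and $w^k:=(I-G_k)R_k(y^k)$.*

(i) *$w^k\in\partial\Theta_k(\tilde y^k)$ and $\|w^k\|+\|\tilde y^k-y^k\|\lesssim\mu_kr_k$.*

(ii) *$\|d^k\|_{G_k}^2+r_k^2\lesssim r_ks_k$. Hence $r_k\lesssim s_k\lesssim r_k^{1-\varrho}$.*

(iii) *$r(y^k)\lesssim\mu_ks_k+\Lambda_kt_k+t_k^2$.*

(iv) *$s_k\lesssim e_k+\mu_k^{-1}(\Lambda_k+\hat e_k)\hat e_k$.*

(v) *There is $c_0>0$ such that, for large $k$, the inequality $t_k^2\le c_0(\mu_ks_k+\Lambda_kt_k)$ implies $\alpha_k=1$ and $x^{k+1}=y^k$.*

**Proof.** (i) The definition of $R_k$ gives
$$R_k(y^k)-\nabla f(x^k)-G_kd^k\in\partial g(\tilde y^k),$$
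which is the stated inclusion. The bound follows from Step 1 and $\tau\ge\varrho$.

(ii) Let $v:=R_k(y^k)-R(x^k)$, so that $(1-\eta)r_k\le\|v\|\le(1+\eta)r_k$. Monotonicity of $\partial g$ at $\tilde y^k$ and $x^k-R(x^k)$ gives $\langle v-G_kd^k,d^k-v\rangle\ge0$. This reads $\|d^k\|^2_{G_k}+\|v\|^2\le\langle v,(I+G_k)d^k\rangle$.

(iii) Since $\mathcal P_g$ is nonexpansive,
$$r(y^k)\le\|R_k(y^k)\|+\|\nabla f(y^k)-\nabla f(x^k)-G_kd^k\|.$$
Now use (6), (i) and $r_k\lesssim s_k$.

(iv) Every stationary point $x^*$ satisfies
$$w^*:=\nabla f(x^k)+G_k(x^*-x^k)-\nabla f(x^*)\in\partial\Theta_k(x^*).\tag{8}$$
For $x^*=x^{k,*}$, (6) gives $\|w^*\|\lesssim\mu_ke_k+\Lambda_k\hat e_k+\hat e_k^2$. Strong convexity gives $\mu_k\|\tilde y^k-x^*\|\le\|w^k-w^*\|$. The claim follows from (i) and $r_k\lesssim e_k$.

(v) The hypothesis implies $t_k^3\lesssim c_0\|d^k\|^2_{B_k}$. By (7) and $\Theta_k(y^k)\le F(x^k)$,
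$$F(y^k)\le F(x^k)-(\tfrac12-Cc_0)\|d^k\|_{B_k}^2.$$
It suffices to take $Cc_0\le\frac12-\sigma$. ∎

## 4 Convergence analysis of Algorithm 1

### 4.1 Convergence of the whole sequence

The following condition ensures unit steps. It places no restriction on the problem when $\varrho<1/2$.

**Assumption 3.** Either $\varrho<1/2$, or every $x\in\omega$ has one of these properties: $\lambda_{\min}(H(x))\ne0$, or $\partial F$ is subregular at $x$ of some order greater than $\varrho$.

**Lemma 4.1.** *Under Assumption 3, $t_k^2=o(\mu_ks_k+\Lambda_kt_k)$. Consequently, for large $k$, $\alpha_k=1$ and*
$$r_{k+1}\lesssim\mu_ks_k+\Lambda_kt_k.\tag{9}$$

**Proof.** It suffices to prove the first claim along a subsequence converging to some $x\in\omega$. Recall that $t_k\lesssim s_k\to0$.

- If $\varrho<1/2$, then $t_k\lesssim r_k^{1-\varrho}=o(\mu_k)$.
- If $\lambda_{\min}(H(x))<0$, then $t_k=o(\Lambda_k)$.
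- If $H(x)\succ0$, then $t_k^2\lesssim\|d^k\|^2_{G_k}\lesssim r_ks_k=o(\mu_ks_k)$.
- Under subregularity of order greater than $\varrho$, we have $e_k=o(\mu_k)$. Lemma 3.1(iv) then gives $s_k=o(\mu_k+\Lambda_k)$.

Each case yields the claim. The rest follows from Lemma 3.1(iii) and (v). ∎

The inexactness test controls $F(y^k)$ only weakly. We therefore measure progress by the forward-backward envelope (see [15]), as was done for inexact first-order methods in [5]. Fix $K\ge1+\sup_k\|G_k\|$ and let
$$V(x):=\min_z\big\{f(x)+\langle\nabla f(x),z-x\rangle+\tfrac K2\|z-x\|^2+g(z)\big\},\qquad\delta_k:=V(x^k)-\bar F.$$
The function $V$ is continuous near $\omega$ and equals $\bar F$ on $\omega$, so $\delta_k\to0$. Let $p^k$ be the minimizer for $x=x^k$. Then
$$\|p^k-x^k\|\asymp r_k,\qquad|V(x^k)-F(p^k)|\lesssim r_k^2,\qquad\operatorname{dist}(0,\partial F(p^k))\lesssim r_k.\tag{10}$$
Indeed, $r_k/K\le\|p^k-x^k\|\le r_k$ by [2, Theorem 10.9]. The other two bounds follow from the local Lipschitz continuity of $\nabla f$ and the optimality condition for $p^k$.

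**Lemma 4.2.** *Under Assumption 3, for large $k$,*
$$\delta_{k+1}+\tfrac14\|d^k\|^2_{B_k}\le\min\Theta_k-\bar F+C\mu_kr_k^2,\tag{11}$$
$$r_k^2+\mu_ks_k^2+t_kr_{k+1}\lesssim\delta_k-\delta_{k+1}.\tag{12}$$
*In particular, $\delta_k$ is eventually positive and decreasing, and $r_k^2\lesssim\delta_k$.*

**Proof.** Take $z=\tilde y^k$ in the definition of $V(y^k)$ and apply (7):
$$V(y^k)\le\Theta_k(\tilde y^k)-\tfrac12\|\tilde y^k-x^k\|_{B_k}^2+C\|A(\tilde y^k-x^k)\|^3+C\|\tilde y^k-y^k\|^2.$$
Strong convexity gives $\Theta_k(\tilde y^k)\le\min\Theta_k+\|w^k\|^2/(2\mu_k)$. Young's inequality gives
$$\tfrac12\|\tilde y^k-x^k\|^2_{B_k}\ge\tfrac13\|d^k\|_{B_k}^2-\|\tilde y^k-y^k\|_{B_k}^2.$$
Hence, by Lemma 3.1(i),
$$V(y^k)\le\min\Theta_k-\tfrac13\|d^k\|^2_{B_k}+Ct_k^3+C\mu_kr_k^2.$$
Lemma 4.1 shows that $y^k=x^{k+1}$ and $t_k^3=o(\|d^k\|_{B_k}^2)$. This proves (11).

By the choice of $K$, $\min\Theta_k\le\Theta_k(p^k)\le V(x^k)-\frac12\|p^k-x^k\|^2$. Since $\mu_k\to0$, (10) and (11) give $r_k^2+\|d^k\|_{B_k}^2\lesssim\delta_k-\delta_{k+1}$. Finally, $t_kr_{k+1}\lesssim\|d^k\|_{B_k}^2$ by (9). ∎

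The usual finite-length argument [1] does not apply directly to $s_k$, because $\mu_k\to0$. The term $t_kr_{k+1}$ in (12), however, carries no vanishing factor. It controls $T_k:=\sum_{j\ge k}t_j$ once the indices are split according to whether the gap is halved, a device used for the backward Euler scheme in [11].

**Lemma 4.3.** *Let Assumption 3 hold, and let $t_j\lesssim\delta_j^\gamma$ for some $\gamma>0$. Let $k$ be large, and let $\phi$ be a function of the kind in Definition 2.1 with $\phi'(\delta_j)r_j\ge1$ for all $j\ge k$. Then*
$$\sum_{j\ge k}r_j\lesssim\phi(\delta_k),\qquad T_k\lesssim\phi(\delta_k)+\delta_k^\gamma,$$
*with constants independent of $k$ and $\phi$.*

**Proof.** By (12) and concavity,
$$r_j\lesssim\phi'(\delta_j)(\delta_j-\delta_{j+1})\le\phi(\delta_j)-\phi(\delta_{j+1}),$$
which gives the first bound. If $\delta_{j+1}\ge\delta_j/2$, then
$$t_j\lesssim\phi'(\delta_{j+1})(\delta_j-\delta_{j+1})\le\phi'(\delta_j/2)(\delta_j-\delta_{j+1})\le2\big[\phi(\delta_j/2)-\phi(\delta_{j+1}/2)\big].$$
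These terms sum to at most $C\phi(\delta_k)$. Along the remaining indices, $\delta_j$ is at least halved from one index to the next, so their terms sum to at most $C\delta_k^\gamma$. ∎

**Theorem 4.1.** *Let Assumption 3 hold, and let $F$ have the KL property at each point of $\omega$. Then*
$$\sum_kr_k<\infty,\qquad\sum_k\|A(x^{k+1}-x^k)\|<\infty.$$
*Moreover, $\{x^k\}$ has finite length and converges to some $\bar x\in\mathcal S^*$ in each of the following cases:*

(i) *$A$ is injective;*

(ii) *$g$ is polyhedral;*

(iii) *the KL exponent on $\omega$ is $1/(1+q)$ with $q\in(\varrho/2,1]$.*

*In case (iii), the rate is R-linear if $q=1$, and $\|x^k-\bar x\|\lesssim k^{-(q-\varrho/2)/(1-q)}$ if $q<1$.*

**Proof.** Since $F$ is constant on the compact set $\omega$, one function $\varphi$ serves on a whole neighborhood of $\omega$ [4, Lemma 6]. By (10), either $\delta_k\le Cr_k^2$ or $F(p^k)-\bar F\ge\delta_k/2$. In the latter case, the KL inequality at $p^k$ gives $1\lesssim\varphi'(\delta_k/2)r_k$. Thus, for $C$ large enough,
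$$\phi(s):=C[\varphi(s/2)+\sqrt s]$$
satisfies $\phi'(\delta_k)r_k\ge1$ for large $k$. Also $t_k\lesssim r_k^{1-\varrho}\lesssim\delta_k^{(1-\varrho)/2}$. Lemma 4.3 proves the first assertion, and case (i) follows.

(ii) Let $M(u):=\arg\min\{g(z)\mid Az=u\}$. Solution sets of a linear program are Lipschitz in the Hausdorff distance with respect to the right-hand side, wherever they are nonempty [10]. Hence $M$ is Lipschitz on its domain.

There are finitely many sets of the form $\partial g(z)+\operatorname{range}A^\top$, and each is closed. If one of them contains a sufficiently short vector, it therefore contains $0$, and then $z\in M(Az)$.

Let $\hat p:=x^k-R(x^k)$ and $\hat y:=\arg\min\Theta_k$. The sets belonging to these two points contain $R(x^k)$ and $\mu_k(x^k-\hat y)$, respectively. Lemma 3.1(i) and strong convexity give $\|\hat y-y^k\|\lesssim r_k$, so both vectors tend to zero. Thus $\hat p\in M(A\hat p)$ and $\hat y\in M(A\hat y)$ for large $k$.

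On $M(A\hat y)$, the function $\Theta_k$ equals $\frac{\mu_k}2\|\cdot-x^k\|^2$ plus a constant. Consequently,
$$\|\hat y-x^k\|=\operatorname{dist}(x^k,M(A\hat y))\lesssim r_k+\|A(\hat y-\hat p)\|\lesssim r_k+t_k.$$
Hence $s_k\lesssim r_k+t_k$, which is summable.

(iii) The alternative at the start of the proof now gives
$$\delta_k\lesssim r_k^{1+q}.\tag{13}$$
Put $\vartheta:=(1+\varrho/2)/(1+q)<1$. By (12),
$$\delta_k^\vartheta s_k\lesssim r_k\sqrt{\mu_k}\,s_k\lesssim\delta_k-\delta_{k+1}.$$
So $s_k\lesssim\delta_k^{1-\vartheta}-\delta_{k+1}^{1-\vartheta}$. This proves finite length and $\|x^k-\bar x\|\lesssim\delta_k^{1-\vartheta}$.

We also have $\delta_k^{2/(1+q)}\lesssim\delta_k-\delta_{k+1}$. For $q=1$ this is geometric decay. For $q<1$ it shows that $\delta_k^{-(1-q)/(1+q)}$ increases by at least a fixed amount in each step. The rates follow. ∎

**Remark 4.1.** Case (ii) covers the $\ell_1$-regularized Student's $t$-regression and the image restoration in [9, Section 5], which use $\varrho=0.45$. Those objectives are coercive, and they are KL functions because they are definable in an o-minimal structure. The iterates therefore converge for all data and starting points.

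With positive definite curvature, the KL property can be dropped as well.

**Theorem 4.2.** *If $H(x)\succ0$ for every $x\in\omega$, then $\{x^k\}$ converges.*

**Proof.** Assumption 3 holds, $\Lambda_k=0$ for large $k$, and $F$ is convex on balls of a fixed small radius centered in $\omega$. Comparing $p^k$ with a nearest point of $\omega$ and using (10), we get $\delta_k\lesssim r_k$. By (9) and (12),
$$r_{k+1}^2\lesssim\mu_k(\delta_k-\delta_{k+1})\lesssim r_k\delta_k^{\varrho-1}(\delta_k-\delta_{k+1})\lesssim r_k(\delta_k^\varrho-\delta_{k+1}^\varrho).$$
Hence $r_{k+1}\le r_k/2+C(\delta_k^\varrho-\delta_{k+1}^\varrho)$, and $\sum_kr_k<\infty$.

Fix $\bar x\in\omega$, and consider a large $k$ with $x^k$ in a fixed small ball about $\bar x$. By (4), $\|A(x^k-\bar x)\|^2\lesssim r_k$. By (6), the vector (8) for $x^*=\bar x$ is $w^*=\mu_k(\bar x-x^k)-A^\top\xi$ with $\|\xi\|\lesssim r_k$. For $z:=\tilde y^k-\bar x$, monotonicity of $\partial g$ gives
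$$\mu_k\|z\|^2+c\|Az\|^2\le\langle w^k-w^*,z\rangle\le\mu_k(\|x^k-\bar x\|+Cr_k)\|z\|+Cr_k\|Az\|.$$
Young's inequality yields $\|z\|^2\le(\|x^k-\bar x\|+Cr_k)^2+Cr_k^{2-\varrho}$. Therefore
$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+Cr_k.$$
Since $\bar x$ is a cluster point and $\sum_kr_k<\infty$, the iterates eventually remain in every ball about $\bar x$. ∎

### 4.2 Superlinear convergence

We can now prove the main result.

**Theorem 4.3.** *Let $\bar x\in\omega$ satisfy $H(\bar x)\succeq0$, and let $q\in(1-\varrho,1]$. Suppose that one of the following holds.*

(a) *$q>\varrho$, and at each point of $\omega$ the mapping $\partial F$ is $q$-subregular and (5) holds.*

(b) *$\varrho<1/2$, and $F$ has KL exponent $1/(1+q)$ at each point of $\omega$.*

(c) *$\partial F$ is $q$-subregular at $\bar x$, and $H(\bar x)\succ0$ or, more generally,*
$$\|PA(x-\bar x)\|=o(r(x)^\varrho)\quad\text{as }x\to\bar x\text{ in }\operatorname{dom}g,\tag{14}$$
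*where $P$ is the orthogonal projector onto $\ker H(\bar x)$.*

*Then $x^k\to\bar x$, the unit step is eventually accepted, and*
$$r_{k+1}\lesssim r_k^{q+\varrho},\qquad\|x^k-\bar x\|\lesssim r_k^q,\qquad\|x^{k+1}-\bar x\|\lesssim\|x^k-\bar x\|^{q(1+\varrho)}.$$

**Proof.** Put $\nu_k:=\min\{r_k^q,\|x^k-\bar x\|\}$. It suffices to show that, for all large $k$,
$$\alpha_k=1,\qquad s_k\lesssim\nu_k,\qquad r_{k+1}\lesssim\mu_k\nu_k.\tag{15}$$
Indeed, (15) gives $r_{k+1}\lesssim r_k^{q+\varrho}$ with $q+\varrho>1$, and hence $\sum_{j\ge k}s_j\lesssim r_k^q$. This proves convergence and the second estimate. By (4), (15) also gives $r_{k+1}\lesssim\|x^k-\bar x\|^{1+\varrho}$, and the third estimate follows from the second.

**Cases (a) and (b).** Here $q>\max\{\varrho,1/2\}$ and Assumption 3 holds. Put
$$\gamma:=\frac q{1+q}\le\frac12,\qquad\mathcal L:=\{F\le\bar F\},\qquad\ell_k:=\operatorname{dist}(x^k,\mathcal L).$$
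The set $\mathcal L$ is closed and contains $\omega$. In case (a) it contains all stationary points near $\omega$. The main task is to prove $\Lambda_k\lesssim\mu_k$.

*Step 1: $\ell_k\lesssim\delta_k^\gamma$ and $\ell_k\lesssim r_k^q$.* We use a variational argument that is standard for error bounds (cf. [13]). Suppose $\ell:=\operatorname{dist}(p^k,\mathcal L)>0$, and put $\Delta:=F(p^k)-\bar F$. Then $\Delta\lesssim\delta_k$ by (10) and Lemma 4.2. Let $z$ minimize
$$(F-\bar F)^\gamma+4\Delta^\gamma\ell^{-1}\|\cdot-p^k\|$$
over $\mathbb B(p^k,\ell/2)$, a ball on which $F>\bar F$. Comparison with $p^k$ gives $\|z-p^k\|<\ell/4$ and $\Delta':=F(z)-\bar F\le\Delta$.

A concave power lies below its tangent at $\Delta'$. So $z$ is also a local minimizer of $\gamma(\Delta')^{\gamma-1}F+4\Delta^\gamma\ell^{-1}\|\cdot-p^k\|$, and
$$\operatorname{dist}(0,\partial F(z))\lesssim(\Delta')^{1-\gamma}\Delta^\gamma/\ell\le\Delta/\ell.$$
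In case (a), this gives $\ell/2\le\operatorname{dist}(z,\mathcal S^*)\lesssim(\Delta/\ell)^q$. In case (b), the left side is at least $c(\Delta')^{1-\gamma}$. Either way, $\ell\lesssim\Delta^\gamma$.

Since $\|p^k-x^k\|\lesssim\delta_k^{1/2}$, we obtain $\ell_k\lesssim\delta_k^\gamma$, also when $\ell=0$. The bound $\ell_k\lesssim r_k^q$ follows from $\ell_k\le e_k$ in case (a), and from (13) in case (b).

*Step 2: $t_k\lesssim\delta_k^\gamma$.* Evaluate (7) at a point of $\mathcal L$ nearest to $x^k$. Since $\ell_k\lesssim r_k^q\lesssim\mu_k$,
$$\min\Theta_k\le\bar F+C(\mu_k+\Lambda_k)\ell_k^2.$$
Because $\delta_{k+1}>0$, (11) gives
$$\mu_ks_k^2+\Lambda_kt_k^2\lesssim(\mu_k+\Lambda_k)\ell_k^2+\mu_kr_k^2.\tag{16}$$
The left side is at least $c(\mu_k+\Lambda_k)t_k^2$. Hence $t_k\lesssim\ell_k+r_k\lesssim\delta_k^\gamma$.

*Step 3: $\Lambda_k\lesssim r_k^q$.* We first claim that
$$\delta_k\lesssim r_k^{1+q}+\Lambda_kr_k^{2q}.\tag{17}$$
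In case (b) this follows from (13). In case (a), the segment from $p^k$ to $x^{k,*}$ lies within distance $Ce_k$ of $x^k$, so $\nabla^2f\succeq-C(\Lambda_k+e_k)I$ on it. Convexity of $g$ and (10) give
$$\bar F\ge F(x^{k,*})\ge F(p^k)-Cr_ke_k-C(\Lambda_k+e_k)e_k^2.$$
Now (17) follows from (10), $e_k\lesssim r_k^q$ and $3q>1+q$.

Put $\theta:=1/(2q)<1$. As $\Lambda_k$ is bounded, (17) implies $\delta_k\lesssim r_k^{2q}$. Lemma 4.3 with $\phi(s)=Cs^{1-\theta}$ shows that $T_k<\infty$. Thus $Ax^k\to A\bar x$. Since $H(\bar x)\succeq0$, Assumption 2 gives
$$\Lambda_j\lesssim\|A(x^j-\bar x)\|\le T_k\qquad(j\ge k).$$
Substituting this into (17), we get
$$r_j^{-1}\lesssim\delta_j^{\gamma-1}+T_k^\theta\delta_j^{-\theta}\qquad(j\ge k).$$
Apply Lemma 4.3 again, now with $\phi(s)=C(s^\gamma+T_k^\theta s^{1-\theta})$ and the exponent $\gamma$ from Step 2:
$$T_k\lesssim\delta_k^\gamma+T_k^\theta\delta_k^{1-\theta}.$$
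If the second term is the larger one, then $T_k\lesssim\delta_k$. So $\Lambda_k\lesssim T_k\lesssim\delta_k^\gamma$ in all cases.

Inequality (17) becomes $\delta_k\lesssim r_k^{1+q}+\delta_k^\gamma r_k^{2q}$. Since $2q>1$, this forces $\delta_k\lesssim r_k^{1+q}$. Hence $\Lambda_k\lesssim r_k^q\lesssim\mu_k$.

Now (16) gives $s_k\lesssim\ell_k+r_k\lesssim\nu_k$, and (9) gives $r_{k+1}\lesssim\mu_ks_k$. Together with Lemma 4.1, this proves (15).

**Case (c).** By continuity of $H$, there is $c>0$ such that
$$\langle u,H(x)u\rangle\ge c\|u\|^2-2c\|Pu\|^2\qquad(u\in\mathbb R^m,\ x\text{ near }\bar x).\tag{18}$$
Let $x\in\operatorname{dom}g$ and $x^*\in\mathcal S^*$ be near $\bar x$. Integrating (18) between them and using (4), we get
$$\|A(x-x^*)\|^2\lesssim r(x)\|x-x^*\|+\|PA(x-x^*)\|^2.$$
Condition (14) implies $PA(x^*-\bar x)=0$, so the choice $x=\bar x$ shows that $Ax^*=A\bar x$.

For general $x$, take $x^*$ nearest to $x$. Bound one factor of the last term by (14) and the other by $C\|x-x^*\|$. This gives an improved error bound for $Ax$:
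$$\|A(x-\bar x)\|^2\lesssim r(x)^\varrho\operatorname{dist}(x,\mathcal S^*)\lesssim r(x)^{q+\varrho}.\tag{19}$$

Let $k$ be large and $x^k\in\mathbb B(\bar x,\varepsilon)$, with $\varepsilon$ small. Then $\hat e_k=\|A(x^k-\bar x)\|$, so $\Lambda_k\lesssim\hat e_k$, and $\hat e_k^2\lesssim\mu_ke_k$ by (19). Lemma 3.1(iv) yields $s_k\lesssim e_k$.

Since $t_k\le\hat e_k+\|A(y^k-\bar x)\|$, Lemma 3.1(iii) and (19) at $y^k$ give
$$r(y^k)\lesssim\mu_ke_k+r(y^k)^{q+\varrho}.$$
The last term can be absorbed, because $r(y^k)\to0$ and $q+\varrho>1$. Thus $r(y^k)\lesssim\mu_ke_k$, and in particular $r(y^k)\le r_k/2$.

It remains to check the line search. Given $\epsilon'>0$, (14) at $x^k$ and $y^k$ gives $\|PAd^k\|\le\epsilon'\mu_k$ once $\varepsilon$ is small enough. By (18) and Lemma 3.1(ii),
$$t_k^2\lesssim\|d^k\|_{G_k}^2+\|PAd^k\|^2\lesssim(r_k^{1-\varrho}+\epsilon')\mu_ks_k.$$
For small $\epsilon'$ and large $k$, Lemma 3.1(v) gives $\alpha_k=1$.

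Thus $r_{k+1}\le r_k/2$ and $s_k\le Cr_k^q$ for every late iterate in $\mathbb B(\bar x,\varepsilon)$. Choose a large $k_0$ with
$$\|x^{k_0}-\bar x\|+\frac{Cr_{k_0}^q}{1-2^{-q}}<\varepsilon.$$
By induction, all later iterates stay in the ball. Since $e_k\lesssim\nu_k$, (15) follows. ∎

**Remark 4.2.** (a) Theorem 4.3(a) covers every run covered by [9, Theorem 4.3]. For such a run $\omega=\{\bar x\}$, Proposition 2.1 applies, and $q>1/(1+\varrho)>1-\varrho$.

(b) The iterates are R-superlinearly convergent throughout the range of the theorem, and Q-superlinearly convergent when $q(1+\varrho)>1$. In case (c), the latter can be arranged for every $q>1/2$.

(c) Exponents below $1/2$ occur in simple problems. Minimize $x_2^2/2$ over $\{x_2\ge x_1^2\}$, with $\psi(u)=u^2/2$ and $Ax=x_2$. Convexity and quartic growth give $\frac13$-subregularity at $0$. No larger order holds, since $(2t^3,0)\in\partial F(t,t^2)$. Case (c) gives a superlinear rate for every $\varrho>2/3$.

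(d) More generally, let $\psi$ be analytic and let $g$ be semialgebraic with closed domain. Then $F$ has some KL exponent at $\bar x$ [3]. If $H(\bar x)\succ0$, then $\bar x$ is a local minimizer, so $\partial F$ is $q$-subregular there for some $q>0$. Every run with $\varrho>1-q$ that clusters at $\bar x$ therefore converges superlinearly.

## 5 Sharpness of the thresholds

Except in Example 5.3, we take $x=(u,z)\in\mathbb R^2$, $Ax=u$ and $b=0$. When $\psi$ is quadratic, $\Theta_k=F+\frac12\|\cdot-x^k\|^2_{B_k}$. The exact minimizer of $\Theta_k$ is then accepted with a unit step, and we use it as $y^k$.

**Example 5.1** (the order $q+\varrho$ and the condition $q>1-\varrho$). Let $p=1+1/q$, $\psi(u)=u^2/2$, $g=|z|^p/p$ and $x^0=(0,1)$. Then $H\equiv1$. At the unique stationary point $0$, $\partial F$ is $q$-subregular and $F$ has KL exponent $1/(1+q)$. The iterates satisfy $u_k=0$, $r_k\asymp z_k^{1/q}$ and
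$$z_{k+1}^{1/q}=\mu_k(z_k-z_{k+1}).$$
Whenever $z_{k+1}\le z_k/2$, this gives $z_{k+1}\asymp z_k^{q+\varrho}$. Hence $\min\{z_k,z_k^{q+\varrho}\}\lesssim z_{k+1}$. The order $q+\varrho$ cannot be raised, and the convergence is not R-superlinear if $q\le1-\varrho$.

**Example 5.2** (the condition $q>\varrho$ when $H(\bar x)$ is singular). If $q\le\varrho\le1/2$, Example 5.1 applies. So let $\varrho\in(1/2,1)$, $\tau=\varrho$ and $\beta=1/2$. Put
$$p=1+1/\varrho\in(2,3),\qquad N=4/\eta,\qquad g(u,z)=|u|^p/p+N|z|.$$
We first construct the iterates and then a function $\psi$ with $\psi'(u_k)=\psi''(u_k)=0$. For such $\psi$, the quantities $r_k$ and $R_k$ do not depend on $\psi$, and $G_k=\mu_kI$.

Start from $(u_0,0)$ with $u_0>0$ small. Suppose $0<u_k\le u_0$ and $N|z_k|\le2u_k^p$. As $u_k\to0$,
$$r_k\sim u_k^{p-1},\qquad\mu_k\sim a_2u_k,\qquad r_k^{1+\varrho}\sim u_k^p.$$
Define $y^k=(\hat u,\hat z)$ by $\hat u\in(0,u_k)$, $\hat zz_k\le0$ and
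$$\hat u^{p-1}=\mu_k(u_k-\hat u),\qquad N|\hat z|=N|z_k|+\frac{u_k^p-\hat u^p}p-\mu_ku_k^2.$$
Then $\hat u=O(u_k^{2\varrho})=o(u_k)$ and $0<N(|\hat z|-|z_k|)\le u_k^p/p$.

The point $y^k$ is admissible. Indeed, $\|R_k(y^k)\|=|\hat z|\le\frac34\eta u_k^p\le\eta r_k^{1+\varrho}$. Moreover, $g(y^k)=g(x^k)-\mu_ku_k^2$ and $\|d^k\|^2\le2u_k^2$, so $\Theta_k(y^k)\le\Theta_k(x^k)$.

Put $x^{k+1}:=(x^k+y^k)/2$. Then
$$0.5\le u_{k+1}/u_k\le0.6,\qquad N|z_{k+1}|\le u_k^p/(2p)\le2u_{k+1}^p,$$
so the construction continues.

Take a smooth $\chi$ supported in $(0.9,1.1)$ and equal to $1$ near $1$. Define
$$\psi(u):=-2a_2\sum_ku_k^3\,\chi(u/u_k).$$
The summands have disjoint supports. Thus $|\psi^{(i)}(u)|\le C|u|^{3-i}$ for $u\ne0$ and $0\le i\le3$, with $C$ independent of $u_0$. Hence $\psi$ is $C^2$, $\psi''$ is Lipschitz, and $\psi''(0)=0$. Finally,
$$F(y^k)-F(x^k)\sim a_2u_k^3>0,\qquad F(x^k)-F(x^{k+1})\ge\big(\tfrac12-0.6^p\big)\frac{u_k^p}p-O(u_k^3).$$
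The line search asks for a decrease of order $u_k^3$. It therefore rejects the unit step and accepts the half step, and the sequence is a run of Algorithm 1.

The origin is an isolated stationary point, with $\|x\|^{1/\varrho}\lesssim\operatorname{dist}(0,\partial F(x))$ nearby. So $q$-subregularity, (5) and even (3) hold for all $q\le\varrho$. Nevertheless $u_{k+1}/u_k\to1/2$. This is consistent with [7], where the local iteration always takes unit steps.

**Example 5.3** (semidefiniteness). On $\mathbb R$, let $f(x)=\psi(x)=-x^2/2$ and $g(x)=x^2$. Although $F$ is strongly convex,
$$x^{k+1}=\frac{a_1+\mu_k}{a_1+\mu_k+1}\,x^k,$$
so the rate is only linear.

**Example 5.4** (divergence for $q\le\varrho/2$). Let $p=1+1/q>3$ and $D=[0,\varepsilon]\times[-2,2]$. On $D$ define
$$F(u,z):=u^p\big[1+(z-\sin\ln u)^2\big],\qquad F(0,z):=0.$$
Take $\psi(u)=-u^2/2$, and let $g=F+u^2/2$ with domain $D$. For $u>0$,
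$$g_{uu}=1+O(u^{p-2}),\qquad g_{uz}=O(u^{p-1}),\qquad g_{zz}=2u^p,$$
so $g$ is convex if $\varepsilon$ is small. With $\zeta:=z-\sin\ln u$,
$$F_u=u^{p-1}\big[p(1+\zeta^2)-2\zeta\cos\ln u\big]\asymp u^{p-1}.$$
Hence $\mathcal S^*=\{0\}\times[-2,2]$. At each of its points, $F$ has KL exponent $1/(1+q)$ and $\partial F$ is $q$-subregular. Assumptions 1–3 hold, with $H\equiv-1$.

Start from $(\varepsilon/2,0)$. The signs of the partial derivatives of $\Theta_k$ show that $0<u_{k+1}<u_k$ and $|z_{k+1}|\le1$. The optimality conditions are
$$(a_1+\mu_k)(u_k-u_{k+1})=F_u(x^{k+1}),\qquad z_{k+1}-z_k=\frac{2u_{k+1}^p}{\mu_k}\,(\sin\ln u_{k+1}-z_{k+1}).$$
The first gives $u_k\downarrow0$ and $h_k:=\ln(u_k/u_{k+1})\lesssim u_{k+1}^{p-2}\to0$. Also
$$\mu_k\lesssim\|\nabla F(x^k)\|^\varrho\lesssim u_{k+1}^{\varrho/q}\le u_{k+1}^2.$$
Therefore $2u_{k+1}^p/\mu_k\ge ch_k$ for large $k$.

Suppose $z_k\to z^*\le0$. Since $\ln u_k$ decreases to $-\infty$ with vanishing steps, there are arbitrarily late blocks of consecutive indices on which $\sin\ln u_{k+1}\ge1/2$ and $\sum h_k\ge1$. On late blocks $z_{k+1}\le1/4$, so $z_k$ increases by at least $c/4$ across each of them. This contradicts convergence. The case $z^*\ge0$ is symmetric, so the iterates do not converge.

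## 6 Conclusions

For a superlinear rate of IRPNM, the error bound on the second-order stationary set can be replaced by first-order regularity and semidefiniteness at one point. With positive definiteness, every Hölder exponent can be reached by a suitable $\varrho$. With negative curvature, the exact threshold for convergence of the iterates is $\varrho<2q$.

Sharpness refers to the class of all admissible runs. Example 5.2 uses particular parameters and inexact solutions, so a stricter inner stopping rule might enlarge the range in the singular case. We also leave open convergence under the KL property alone when $\varrho\ge1/2$ and $\lambda_{\min}(H)=0$ at a cluster point.

## Appendix. Proof of Proposition 2.1

By (3), the sets $\mathcal S^*$ and $\mathcal X^*$ agree near $\bar x$. This gives $H(\bar x)\succeq0$. Subregularity follows from $r(x)\le\operatorname{dist}(0,\partial F(x))$. To prove (5), we show that $F$ is constant on $\mathcal X^*$ near $\bar x$.

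For $x\in\mathcal X^*$ and $z$ near $\bar x$, stationarity, convexity of $g$ and $H(x)\succeq0$ give
$$F(z)\ge F(x)-C\|z-x\|^3.\tag{20}$$
Let $x,y\in\mathcal X^*$ be near $\bar x$, with distance $\ell>0$ and midpoint $\bar z$. By (20), $|F(x)-F(y)|\le C\ell^3$. Since $\nabla^2f\succeq-C\ell I$ on $[x,y]$, we also have $F(\bar z)\le F(x)+C\ell^3$. Together with (20), this gives
$$F(\bar z)-\min_{\mathbb B(\bar z,\ell)}F\le C_1\ell^3$$
for a uniform constant $C_1>0$.

Let $z$ minimize $F+40C_1\ell^2\|\cdot-\bar z\|$ over this ball. Then $\|z-\bar z\|\le\ell/40$ and $\operatorname{dist}(0,\partial F(z))\le40C_1\ell^2$. Because $2q>1$, (3) gives $\operatorname{dist}(z,\mathcal X^*)\le\ell/40$ for small $\ell$. So some point of $\mathcal X^*$ is within $0.55\ell$ of both $x$ and $y$.

Repeating this subdivision $j$ times joins $x$ to $y$ by a chain in $\mathcal X^*$ with $2^j$ links, each of length at most $0.55^j\ell$. All points of the chain lie within $2\ell$ of $\{x,y\}$, so the local estimates remain valid. Hence
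$$|F(x)-F(y)|\le C(2\cdot0.55^3)^j\ell^3\to0\qquad(j\to\infty).\qquad∎$$
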